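\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Explicit Codes That Match Random Coding in\\ Lossy Compression of Discrete Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derandomizes the random codebook of lossy source coding. For finite alphabets and rates bounded away from zero, we construct codebooks whose $i$-th word is computed deterministically in time polynomial in the blocklength $n$. On every source type class, and for all additive distortion measures at once, they cover asymptotically as much as a random codebook. Two consequences follow for memoryless sources with rational parameters. At an interior distortion level and a fixed excess distortion probability in $(0,1)$, our fixed-length codes need at most $o(1)$ bits more than Shannon's random code, and so attain the optimal second- and third-order terms. For the normalized cumulant generating function of codeword lengths, of any fixed rational order $t>0$, our variable-length codes are within a constant number of bits of the best code. The latter also holds at zero excess distortion probability, whenever that is feasible and the rate-distortion function is positive. Encoding is not polynomial: it takes time $2^{O(\sqrt n\log^3 n)}$ for positive excess distortion probability, and exponential time otherwise.
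\end{abstract}

\section{Introduction}
The sharpest achievability bounds in lossy source coding come from random codebooks. They determine the minimum number of bits up to a constant \cite{IK,KV,Tan}, but they do not name a code.

Saito and Matsushima \cite{SM} studied variable-length lossy codes under the cumulant generating function of codeword lengths, a criterion due to Campbell \cite{Campbell} and brought to lossy coding in \cite{CV}. Following \cite{SYM}, they replaced random coding by a greedy choice of distortion balls. Their aim was a code that is both explicit and optimal to within a few bits. However, the greedy codebook takes exponential time to build and exponential space to store.

This paper asks how many bits are lost if the decoder must be a deterministic polynomial-time algorithm, with no stored random choices. We show that, compared with random coding, the loss tends to zero. For finite alphabets, the results are as follows.
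\begin{itemize}
\item[1)] At rates bounded away from zero, an explicit codebook of density $\Lambda$ on a source type class leaves at most a fraction $e^{-\Lambda}+o(1)$ of the class uncovered (Theorem \ref{ThCover}).
\item[2)] For a memoryless source with rational parameters, an interior distortion level and a fixed excess distortion probability in $(0,1)$, explicit codes need at most $1+o(1)$ times as many words as Shannon's random code (Theorem \ref{ThFixed}).
\item[3)] In the same setting, explicit codes attain the fundamental limit of \cite{SM} to within $O(1)$ bits. They also do so at zero excess distortion probability, when this is feasible and the rate-distortion function is positive (Theorem \ref{ThCampbell}).
\end{itemize}

The codebook is a trellis whose branch labels are produced by randomness extractors. Extractors need seeds, and sending even one seed of length $\log n$ as side information would spoil the third-order term. We use the message bits themselves as seeds. Many paths survive each section of the trellis, and their multiplicity is the weak randomness from which the next section is extracted. The state shrinks geometrically towards the end of the block, until the last section is short enough to be designed by exhaustive search.

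Section II fixes the setting, and Section III reviews earlier results. Section IV gives the covering theorem and Section V applies it to memoryless sources. Section VI contains the proofs, and Section VII describes what remains open.

\section{Problem Formulation}
The source alphabet $\cX$ and the reproduction alphabet $\cY$ are finite and have at least two letters each. Logarithms are to base 2. A distortion measure is a map $d:\cX\times\cY\to[0,\infty)$. Given $D\ge0$, a word $y\in\cY^n$ \emph{covers} $x\in\cX^n$ if $\sum_i d(x_i,y_i)\le nD$. We write $B(x)$ for the set of words that cover $x$. A \emph{codebook} is a list of words, possibly with repetitions.

\begin{defi}
A family of lists, specified by $n$ and rational parameters, is \emph{explicit} if a deterministic algorithm computes the size of the list, and its $i$-th entry from $i$, in time polynomial in $n$ and the bit length of the parameters. A decoder $g:\{0,1\}^\star\to\cY^n$ is explicit if it is computed in such time.
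\end{defi}

\begin{defi}
For a source $X^n$, $M^*(n,\epsilon)$ is the least size of a codebook that covers $X^n$ with probability at least $1-\epsilon$.
\end{defi}

\begin{defi}[\cite{SM}]
A variable-length code consists of a possibly stochastic encoder $f:\cX^n\to\{0,1\}^\star$ and a decoder $g$. No prefix condition is imposed. For $t>0$, its \emph{cost} is $\frac1t\log\E[2^{t\ell(f(X^n))}]$, where $\ell$ is the length of a string. The least cost of a code for which $g(f(X^n))$ covers $X^n$ with probability at least $1-\epsilon$ is denoted by $nR^*(n,D,\epsilon,t)$.
\end{defi}

For a memoryless source we assume that $P_X$ has full support. Let $R(D)$ be its rate-distortion function, $V(D)$ its rate-dispersion function \cite{KV}, and $P_{Y^\star}$ an optimal reproduction distribution. Put $D_{\min}=\E[\min_y d(X,y)]$ and $D_{\max}=\min_y\E[d(X,y)]$. The number of words needed by Shannon's random code is
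\begin{align}
M_{\rm rc}(n,\epsilon)=\min\big\{M:\ \E\big[(1-P_{Y^\star}^n(B(X^n)))^M\big]\le\epsilon\big\}.
\end{align}

\section{Previous Study}
Tan sharpened the dispersion theorem of \cite{IK,KV} as follows. Here $\mathsf Q$ is the standard Gaussian tail function.

\begin{theorem}[{\cite[Theorem 1 and Section III]{Tan}}]\label{ThTan}
For a memoryless source with $D_{\min}<D<D_{\max}$, both $\log M^*(n,\epsilon)$ and $\log M_{\rm rc}(n,\epsilon)$ equal
\begin{align}
nR(D)+\sqrt{nV(D)}\,\mathsf Q^{-1}(\epsilon)+\tfrac12\log n+O(1), \label{third}
\end{align}
uniformly for $\epsilon$ in compact subsets of $(0,1)$.
\end{theorem}

Structured codes are known to attain the first term of (\ref{third}). Examples are random trellis codes \cite{VO}, polar codes \cite{KU}, and products of short covering codes \cite{Dantsin,PZ}. Their guarantees exceed (\ref{third}) by at least a power of $n$. We know of no earlier explicit code that attains (\ref{third}), even for the uniform binary source with Hamming distortion.

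Several of our tools are borrowed. Extracting repeatedly from one weak source is the idea of the Nisan--Zuckerman generator \cite{NZ}, and Raz and Reingold \cite{RR} recycle randomness in a related way. Extractors and condensers were used for small ensembles of channel codes in \cite{Cheraghchi} and for randomized lossless compression in \cite{BZ}. Seeds taken from a separate block of source letters appear in \cite{VKB}. Lemma \ref{LemHit} combines that idea with pairwise independent sampling \cite{CG} and the use of extractors as samplers \cite{Zuckerman}.

\begin{remark}
We do not use the claim in \cite[Lemma 4]{SM} that the output distribution of the greedy code majorizes every feasible one, because it fails in general. Let $X$ be uniform on $\{1,\dots,6\}$, let $\epsilon=0$, and let the distortion balls be $\{1,2,3\}$, $\{4,5,6\}$ and $\{1,2,4,5\}$. The greedy distribution $(\frac23,\frac16,\frac16)$ does not majorize $(\frac12,\frac12,0)$.
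\end{remark}

\section{Explicit Codebooks}
\subsection{Preliminary: Compositions, Extractors and Expanders}
The \emph{composition} of a word is its vector of letter counts, and $T(P)$ is the set of words of composition $P$. Joint compositions of pairs of words are defined in the same way. Put $K=|\cX||\cY|$. There are at most $(N+1)^K$ joint compositions of length $N$.

Let $U$ be a joint composition of length $N$ with marginals $U_X$ and $U_Y$. Let $I(U)$ be the mutual information of $U/N$, and put
\begin{align}
\pi(U)=\frac{|T(U)|}{|T(U_X)||T(U_Y)|}.
\end{align}
This is the probability that independent uniform words from $T(U_X)$ and $T(U_Y)$ have joint composition $U$. The probability is the same if either word is held fixed. The method of types \cite{CK} gives
\begin{align}
|\log\pi(U)+NI(U)|\le K\log(N+1). \label{types}
\end{align}

\begin{defi}
A \emph{profile} $\mathbf m$ assigns a rational $m_Q\ge0$ to each composition $Q$ of $\cY^n$. Its \emph{size} is $M=\sum_Qm_Q$. Its \emph{density} at a source composition $P$ is
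\begin{align}
\Lambda=\Lambda(\mathbf m,P)=\sum_Qm_Q\frac{|B(x)\cap T(Q)|}{|T(Q)|},\qquad x\in T(P).
\end{align}
\end{defi}

Suppose that $M$ words are drawn independently, each uniform on $T(Q)$ with probability $m_Q/M$. They leave $x$ uncovered with probability $(1-\Lambda/M)^M$, which is within $1/M$ of $e^{-\Lambda}$. This is the performance that we shall reproduce.

We use two constructions of Guruswami, Umans and Vadhan.

\begin{lem}[\cite{GUV}]\label{LemGUV}
For integers $1\le k\le s$ and $0<\eta\le1/4$, there are polynomial-time maps ${\rm Ext}$ and $\Gamma$ as follows. Each takes a string $z\in\{0,1\}^s$ and a seed of $O(\log(s/\eta))$ bits.
\begin{itemize}
\item[1)] ${\rm Ext}$ outputs $\lfloor k/2\rfloor$ bits. If $z$ is uniform on a set of size at least $2^k$ and the seed is uniform, then the output is within total variation distance $\eta$ of uniform.
\item[2)] If $\Gamma$ has seed length $e$, it outputs at most $2e+2k$ bits. Every set $Z$ with $|Z|\le2^k$ satisfies $|\Gamma(Z\times\{0,1\}^e)|\ge(1-\eta)2^e|Z|$.
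\end{itemize}
\end{lem}

\subsection{Covering Theorem}
Fix a rational $\rho\in(0,1]$, which will be a lower bound on the rate. Put
\begin{align}
\chi=\lceil\log|\cY|\rceil+1,\qquad \sigma=\frac{\rho}{100\chi},\qquad\theta=\frac{\rho\sigma}{30}.
\end{align}
A codeword will consist of a \emph{stem} of length $n-L$, followed by an ending of length $L$ that is read from a table. Given $L$ and a rate $R\in[\rho/2,\chi]$, put
\begin{align}
s=\lceil6\theta L\rceil,\qquad J=2^{\lfloor(R-\theta)L\rfloor},\qquad \psi(L)=\lceil L/\log\log L\rceil .
\end{align}

\begin{defi}
A \emph{label} is a pair $(z,\kappa)$, where $z\in\{0,1\}^s$ and $\kappa$ is a composition of $\cY^L$. A \emph{table of width $w$} assigns $w$ words of $\cY^L$ to every label.

Let $P'$ be a composition of $\cX^L$. A \emph{request} for $P'$ is a triple $(z,\kappa,\cU)$, where $(z,\kappa)$ is a label and $\cU$ is a set of joint compositions with marginals $P'$ and $\kappa$. Its \emph{weight} is $J\sum_{U\in\cU}\pi(U)$. A \emph{request set} consists of requests with distinct $z$, each of weight at most 1. Its total weight is denoted by $S$.

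A table \emph{serves} the request set at $x\in T(P')$ if, for some request $(z,\kappa,\cU)$, the joint composition of $x$ and some word assigned to $(z,\kappa)$ lies in $\cU$.
\end{defi}

The next three lemmas hold for a constant $\gamma>0$ and all sufficiently large $L$. Both $\gamma$ and the threshold on $L$ depend only on $\cX$, $\cY$ and $\rho$. The first lemma says that the stems bring almost all of the density to the last $L$ letters.

\begin{lem}\label{LemStem}
Let $L\le n/2$. Suppose that $m_Q\ge M(n+1)^{-|\cY|-2}$ for all $Q$, and that $R=\lfloor\log M\rfloor/n$ lies in $[\rho/2,\chi]$. There is an explicit list of at most $(1+1/n)M/J$ labelled stems with the following property.

Take any $d$, $D$ and $P$ with $|\log\Lambda|\le\gamma L$, and let $X^n$ be uniform on $T(P)$. The first $n-L$ letters of $X^n$ determine a request set for the composition of the last $L$ letters such that:
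\begin{itemize}
\item[1)] for each request $(z,\kappa,\cU)$, some stem with label $(z,\kappa)$ covers $X^n$ when it is followed by any ending whose joint composition with the last $L$ letters lies in $\cU$;
\item[2)] $\E[(\Lambda-S)^+]\le2^{-4\gamma L}$.
\end{itemize}
The stems are the paths of a trellis with $2^{O(\sqrt{nL}\log^2n)}$ edges.
\end{lem}
\begin{IEEEproof}
See Section \ref{PfStem}.
\end{IEEEproof}

The next lemma gives a table that loses nothing but is slow to find.

\begin{lem}\label{LemPoisson}
In time $2^{2^{O(L)}}$ one can find a table of width $J$ that serves every request set at all but a fraction $e^{-S}+2^{-4\gamma L}$ of $T(P')$.
\end{lem}
\begin{IEEEproof}
See Section \ref{PfPoisson}.
\end{IEEEproof}

The third lemma gives a wider table that can be used for long endings.

\begin{lem}\label{LemHit}
There is a table of width at most $J2^{\psi(L)}$, with entries computable in time polynomial in $L$, that serves every request set with $S\ge1$ at all but a fraction $2^{-4\gamma L}$ of $T(P')$.
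\end{lem}
\begin{IEEEproof}
See Section \ref{PfHit}.
\end{IEEEproof}

Together they yield the main theorem. Put $\delta_n=1/\log\log n$.

\begin{theorem}\label{ThCover}
Fix $\cX$, $\cY$ and $\rho$. There is an explicit family of codebooks $\cC(n,\mathbf m)$, indexed by the profiles of size $M\ge2^{\rho n}$, such that the following hold for every $A>0$ and all $n\ge n_0(\cX,\cY,\rho,A)$.
\begin{itemize}
\item[1)] $|\cC(n,\mathbf m)|\le(1+\delta_n)M$.
\item[2)] For every $d$, $D$ and source composition $P$, the fraction of $T(P)$ that is left uncovered is at most
\begin{align}
e^{-\Lambda}+\delta_n(1+\Lambda)^{-A}. \label{main}
\end{align}
\item[3)] For fixed rational $d$ and $D$, a deterministic encoder running in time $2^{O(\sqrt n\log^3n)}$ finds the index of a covering word, except on a fraction of $T(P)$ that exceeds (\ref{main}) by at most $n^{-2}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
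See Section \ref{PfCover}.
\end{IEEEproof}

\begin{remark}
The codebook does not depend on $d$, $D$ or $P$. For example, take binary alphabets and $m_Q=M2^{-n}|T(Q)|$. For every radius, the Hamming balls around this one codebook cover at least a fraction $1-e^{-\Lambda}-o(1)$ of the cube, where $\Lambda$ is $M$ times the relative volume of a ball.
\end{remark}

\section{Asymptotic Analysis for a Stationary Memoryless Source}
In this section the source is memoryless, $P_X$, $d$ and $D$ are fixed and rational, and $D<D_{\max}$. We fix a rational $\rho\in(0,1]$ with $\rho<R(D)$.

\begin{theorem}\label{ThFixed}
Let $D_{\min}<D<D_{\max}$. There are explicit codebooks $\cC(n,M)$, for integers $M\ge2^{\rho n}$, with the following property. For every $\eta>0$, every compact $E\subset(0,1)$ and all large $n$, if $\epsilon\in E$ and
\begin{align}
M\ge(1+\eta)M_{\rm rc}(n,\epsilon),
\end{align}
then $\cC(n,M)$ has at most $(1+\delta_n)M$ words, and an encoder running in time $2^{O(\sqrt n\log^3n)}$ has excess distortion probability at most $\epsilon$. In particular, explicit codes attain (\ref{third}).
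\end{theorem}
\begin{IEEEproof}
See Section \ref{PfFixed}.
\end{IEEEproof}

\begin{theorem}\label{ThCampbell}
Let $t>0$ and $\epsilon$ be rational, and suppose that one of the following holds:
\begin{itemize}
\item[1)] $0<\epsilon<1$ and $D_{\min}<D<D_{\max}$;
\item[2)] $\epsilon=0$ and $\max_x\min_yd(x,y)\le D<D_{\max}$.
\end{itemize}
Then, for all large $n$, there is a code with an explicit decoder and a deterministic encoder whose excess distortion probability is at most $\epsilon$ and which satisfies
\begin{align}
\frac1t\log\E\big[2^{t\ell(f(X^n))}\big]\le nR^*(n,D,\epsilon,t)+O(1).
\end{align}
The $O(1)$ term depends only on $P_X$, $d$, $D$, $\epsilon$ and $t$. In case 1), one decoder works for all $\epsilon$ and $t$, and the encoder runs in time $2^{O(\sqrt n\log^3n)}$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{PfCampbell}.
\end{IEEEproof}

\begin{remark}
The lower bound on $D$ in case 2) is necessary for any code to exist. Neither theorem requires $V(D)>0$, or a unique or fully supported $P_{Y^\star}$.
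\end{remark}

\section{Proof of Main Results}
In Sections \ref{PfStem}--\ref{PfHit}, $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on $\cX$, $\cY$ and $\rho$. Each of Lemmas \ref{LemStem}--\ref{LemHit} remains true when $\gamma$ is decreased, so we may choose $\gamma$ separately in each proof.

\subsection{Proof of Lemma \ref{LemStem}}\label{PfStem}
We begin with the parameters of the trellis.
\begin{itemize}
\item Put $N^*=\lceil\sqrt{nL}\rceil\lceil\log n\rceil^2$, $W(N)=\theta\min\{N,N^*\}$ and $\beta=1/(48\chi)$.

\item Define $n=N_0>N_1>\dots>N_{r^*}=L$, with $W_r=W(N_r)$ and $b_r=N_r-N_{r+1}$, as follows. Take $b_r=\lceil\beta W_r\rceil$ if $N_r-L>3\beta W_r$, and $b_r=N_r-L$ otherwise. Then $\beta W_r\le b_r\le3\beta W_r$. Hence $\chi b_r\le W_r/16$ and $W_{r+1}\ge15W_r/16$. Section $r$ will produce $b_r$ letters at the point where $N_r$ letters remain.

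\item Put $f_r=\lfloor RN_r-W_r\rfloor$, $a_r=f_r-f_{r+1}$ and $s_r=\lceil6W_r\rceil$. Then $2^{f_{r^*}}=J$, $s_{r^*}=s$, and
\begin{align}
\rho\beta W_r/4\le a_r\le W_r/16+1. \label{ar}
\end{align}

\item Apply Lemma \ref{LemGUV} with input length $s_r$ and error $\eta_r=2^{-\lfloor cW_r\rfloor}$. Take ${\rm Ext}_r$ with $k=\lfloor W_r/4\rfloor$, and $\Gamma_r$ with $k=\lceil2W_r\rceil$. By (\ref{ar}), if $c$ is small, both seeds have at most $a_r$ bits. Each map reads its seed from the start of a string $u\in\{0,1\}^{a_r}$.

\item For a composition $\kappa$ of $\cY^{N_r}$, let $G_\kappa$ be the law of the first $b_r$ letters of a uniform word in $T(\kappa)$. Let ${\rm Samp}_\kappa$ read the output of ${\rm Ext}_r$ as a binary fraction and apply the inverse distribution function of $G_\kappa$ in lexicographic order. This is computed letter by letter in polynomial time, and the result lies in the support of $G_\kappa$. On a uniform input, its law is within $\ell_1$ distance $|\cY|^{b_r}2^{-\lfloor W_r/8\rfloor}\le2^{1-W_r/16}$ of $G_\kappa$.
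\end{itemize}

Since $W_0\ge\theta\max\{L,\sqrt n\}$, rounding each $m_Q$ up to a multiple of $2^{f_0}$ multiplies it by at most $1+1/n$. From now on $m_Q$, $M$ and $\Lambda$ refer to the rounded profile, and $R$ is unchanged. Rounding can only increase $\Lambda$, so it suffices to prove 2) for the new value. We take $\gamma\le\theta/32$, so that $|\log\Lambda|\le\theta L/32+1$.

\medskip\noindent{\bf [Trellis]}
A state at depth $r$ is a pair $(z,\kappa)$, where $z\in\{0,1\}^{s_r}$ and $\kappa$ is a composition of $\cY^{N_r}$.
\begin{itemize}
\item[1)] For each $Q$ there are $m_Q2^{-f_0}$ roots with $\kappa=Q$. All roots receive distinct strings $z$. This is possible because there are at most $2^{W_0+3}$ of them.
\item[2)] For each $u\in\{0,1\}^{a_r}$, an edge leaves $(z,\kappa)$. It emits $y'={\rm Samp}_\kappa({\rm Ext}_r(z,u))$ and enters $(z',\kappa')$. Here $z'=(\Gamma_r(z,u),u)$, and $\kappa'$ is $\kappa$ minus the composition of $y'$. The string $z'$ has at most $5W_r\le s_{r+1}$ bits and is padded with zeros.
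\end{itemize}
A stem is the word emitted along a path from a root to depth $r^*$, labelled by the last state. There are $M/J$ stems. The list is explicit, and the trellis has $2^{O(W_0)}$ edges.

\medskip\noindent{\bf [Classes]}
Fix $d$, $D$ and $P$. Consider the first $n-N_r$ source letters, a reproduction prefix of the same length, and a remaining composition $\kappa$. Their \emph{class} is $\tau=(\kappa,\cU)$. Here $\cU$ is the set of joint compositions whose marginals are the remaining source composition and $\kappa$, and whose total distortion is at most the unused part of $nD$.

For given marginals these sets are nested. Hence, given the source prefix, there are only $N_r^{O(1)}$ classes. Put
\begin{align}
h(\tau)=\sum_{U\in\cU}\pi(U).
\end{align}
A path to depth $r$ in class $\tau$ has \emph{weight} $2^{f_r}h(\tau)$. The class is \emph{good} if this weight lies in $[2^{-3W_r/2},2^{-W_r/2}]$.

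The next class $\tau'$ is determined by $\tau$, the next source block $X'$, and the next reproduction block $y'$. For every $y'$ in the support of $G_\kappa$,
\begin{align}
\E[h(\tau')\mid X^{n-N_r}]=h(\tau). \label{mart}
\end{align}
Indeed, fix a word of $T(\kappa)$ that begins with $y'$. Both sides equal the probability that its joint composition with the source suffix lies in $\cU$, because that suffix is uniform on its composition class.

We compare the trellis with a random word. Let $Y^n$ be independent of $X^n$, and uniform on $T(Q)$ with probability $m_Q/M$. Let $\tau_r$ be its class at depth $r$, and let $F$ be the event that $Y^n$ covers $X^n$. Define
\begin{align}
\nu_r(\tau)=M\,\Prob[\tau_r=\tau,\ F\mid X^{n-N_r}]=M\,\Prob[\tau_r=\tau\mid X^{n-N_r}]\,h(\tau).
\end{align}
The total mass of $\nu_r$ is $\Lambda$. Moreover $\nu_{r+1}=\nu_r\mathsf K$, where, for $h(\tau)>0$,
\begin{align}
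\mathsf K(\tau,\tau')=\frac{h(\tau')}{h(\tau)}\,G_\kappa\{y':(\tau,X',y')\text{ leads to }\tau'\}. \label{kernel}
\end{align}
By (\ref{mart}), each row sum of $\mathsf K$ has mean 1 given the source prefix.

\begin{lem}\label{LemGood}
$\sum_{r=0}^{r^*}\Prob[\tau_r\text{ is not good}\mid F]\le2^{-cL}$.
\end{lem}
\begin{IEEEproof}
We condition on $F$ throughout. Let $U_r$ be the joint composition of the last $N_r$ letters of $(X^n,Y^n)$. We make three estimates.

First, each possible value $U$ of $U_0$ has probability $m_{U_Y}\pi(U)/\Lambda$. By (\ref{types}) and the lower bound on $m_Q$, this equals $2^{n(R-I(U))+O(\log n)}/\Lambda$. A probability is at most 1, so $n(R-I(U))\le W_0/8$. The values with $n(I(U)-R)>W_0/8$ have total probability at most $2^{-W_0/16}$. Since $W_r/N_r\ge W_0/n$, outside this event we have
\begin{align}
N_r|I(U_0)-R|\le W_r/8. \label{g1}
\end{align}

Second, given $U_0$, the composition $U_r$ is that of a sample drawn without replacement. By Hoeffding's inequality \cite{Hoeffding}, $\|U_r/N_r-U_0/n\|_\infty\le\xi$ except with probability $2Ke^{-2\xi^2N_r}$. In that case the mutual informations differ by $O(\xi\log(1/\xi))$. Taking $\xi=c\omega/\log(1/\omega)$ with $\omega=W_r/N_r$, we get
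\begin{align}
N_r|I(U_r)-I(U_0)|\le W_r/8. \label{g2}
\end{align}
The exceptional probability is at most $2^{-cN_r}$ if $N_r\le N^*$, and at most $2^{-cL\log^2n}$ otherwise.

Third, given $\tau_r=(\kappa,\cU)$, each $U\in\cU$ is the value of $U_r$ with probability $\pi(U)/h(\tau_r)$. Hence, except with probability $(N_r+1)^K2^{-W_r/8}$,
\begin{align}
\pi(U_r)\le h(\tau_r)\le2^{W_r/8}\pi(U_r). \label{g3}
\end{align}

By (\ref{types}) and (\ref{g1})--(\ref{g3}), we have $|f_r+\log h(\tau_r)+W_r|\le3W_r/8+O(\log N_r)$. This is at most $W_r/2$, so $\tau_r$ is good.

It remains to sum the exceptional probabilities. The $N_r$ are distinct integers that are at least $L$. There are at most $n$ of them, and $N^*\ge L\log^2n$. Thus, for each constant $c'>0$,
\begin{align}
\sum_rN_r^{O(1)}2^{-c'W_r}+n2^{-c'L\log^2n}+n2^{-c'W_0}\le2^{-cL}, \label{sum}
\end{align}
which proves the claim.
\end{IEEEproof}

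\medskip\noindent{\bf [Survivors]}
At each depth $r$ we select a set of paths, determined by $X^{n-N_r}$. The selected paths lie in good classes and end in distinct strings $z$. Their total weight $\mu_r(\tau)$ in class $\tau$ is at most $\nu_r(\tau)$. In particular, there are at most $\Lambda2^{3W_r/2}\le2^{2W_r}$ of them.

At depth 0 we take all roots in good classes. On these classes $\mu_0=\nu_0$. We pass from depth $r$ to depth $r+1$ in four steps, taking expectations over $X'$.

\begin{itemize}
\item[1)] Discard each class that has fewer than $2^{W_r/4}$ selected paths. This removes weight at most $N_r^{O(1)}2^{-W_r/4}$. Let $\mu$ be the weight that remains in each class.

\item[2)] Extend every remaining path along all $2^{a_r}$ edges, and let $\mu'$ be the resulting weights by class. A child of a path of weight $w$ has weight $w2^{-a_r}h(\tau')/h(\tau)$. So $\mu'$ is given by the formula for $\mu\mathsf K$, with $G_\kappa$ in (\ref{kernel}) replaced by the empirical law of the blocks emitted from class $\tau$. The strings $z$ in that class are distinct, and there are at least $2^{W_r/4}$ of them. Hence this law is within $\ell_1$ distance $2\eta_r+2^{1-W_r/16}$ of $G_\kappa$. It does not depend on $X'$, so (\ref{mart}) gives
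\begin{align}
\E\|\mu'-\mu\mathsf K\|_1\le\Lambda\,(2\eta_r+2^{1-W_r/16}).
\end{align}

\item[3)] Among children with the same $z'$, keep one whose parent is heaviest, breaking ties by a fixed rule. For $v>0$, let $Z_v$ be the set of strings $z$ of the parents of weight at least $v$. Their children take at least $(1-\eta_r)2^{a_r}|Z_v|$ values of $z'$, by the expansion of $\Gamma_r$. Each of these values is kept by one of these children. So at most $\eta_r2^{a_r}|Z_v|$ of them are deleted. Integrating over $v$ shows that the parent weights of the deleted children sum to at most $\eta_r2^{a_r}\Lambda$. The deletion does not depend on $X'$. By (\ref{mart}), the expected deleted weight is at most $\eta_r\Lambda$.

\item[4)] Delete the children in classes that are not good. In each good class $\tau'$, delete children one at a time until their weight is at most $\nu_{r+1}(\tau')$. If a deletion is needed, the result falls short of $\nu_{r+1}(\tau')$ by at most $2^{-W_{r+1}/2}$.
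\end{itemize}

Put $\Delta_r=\E\|\nu_r-\mu_r\|_1$. Since $\mu\le\nu_r$ and the row sums of $\mathsf K$ have mean 1, we have $\E\|(\nu_r-\mu)\mathsf K\|_1=\E\|\nu_r-\mu\|_1$. The four steps therefore give
\begin{align}
\Delta_{r+1}\le\Delta_r+(1+\Lambda)N_r^{O(1)}2^{-cW_r}+\Lambda\,\Prob[\tau_{r+1}\text{ is not good}\mid F].
\end{align}
Also $\Delta_0=\Lambda\,\Prob[\tau_0\text{ is not good}\mid F]$. By Lemma \ref{LemGood} and (\ref{sum}),
\begin{align}
\Delta_{r^*}\le(1+\Lambda)2^{-cL},
\end{align}
where $c$ does not depend on $\gamma$. Since $\Lambda\le2^{\gamma L+1}$, this is at most $2^{-4\gamma L}$ if $\gamma$ is small.

The paths selected at depth $r^*$, with their classes, form a request set that satisfies 1). Its total weight satisfies $S\le\Lambda$ and $\E[\Lambda-S]=\Delta_{r^*}$, which gives 2).

\subsection{Proof of Lemma \ref{LemPoisson}}\label{PfPoisson}
Assign to each label $(z,\kappa)$ a list of $J$ independent uniform words from $T(\kappa)$. Fix $P'$ and a request set with weights $w_z$. The unserved fraction of $T(P')$ has mean $\prod_z(1-w_z/J)^J\le e^{-S}$. It depends on at most $2^sJ$ words, and changing one word changes it by at most $1/J$. By McDiarmid's inequality \cite{McDiarmid}, it exceeds its mean by more than $2^{-\theta L}$ with probability at most
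\begin{align}
\exp(-2J2^{-s-2\theta L})\le\exp(-2^{(R-9\theta)L-1}).
\end{align}
There are at most $\exp(2^sL^{O(1)})$ choices of $P'$ and the request set. Since $R-9\theta>7\theta$, some table avoids all these events.

There are $2^{2^{O(L)}}$ tables, and each can be checked against all request sets in time $2^{2^{O(L)}}$. We take the first table that passes, and $\gamma\le\theta/4$.

\subsection{Proof of Lemma \ref{LemHit}}\label{PfHit}
We need a crude covering that misses no source word. It is a version of the product construction in \cite{Dantsin}.

\begin{lem}\label{LemCrude}
For every joint composition $U$ of length $N$, there is an explicit list of at most $2^{O(N\log\log N/\sqrt{\log N})}/\pi(U)$ words such that each $x\in T(U_X)$ has joint composition $U$ with one of them. The index of such a word can be found from $x$ in polynomial time.
\end{lem}
\begin{IEEEproof}
See the Appendix.
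\end{IEEEproof}

Split the $L$ positions into two parts, of lengths $L_1=L-L_2$ and $L_2=\lceil\sigma L\rceil$. Put $k=s+\chi L_2$. Our constants satisfy
\begin{align}
s\le\rho L_2/5+1,\qquad 4k\le\rho L/20+O(1). \label{const}
\end{align}

\medskip\noindent{\bf [Table]}
The table ignores $\kappa$. It has one portion for each pair $(U_1,U_2)$ of joint compositions, of lengths $L_1$ and $L_2$, with $J\pi(U_1)\ge1$. Let $g_1(1),g_1(2),\dots$ be the list of Lemma \ref{LemCrude} for $U_1$. Let $Q_2$ be the reproduction marginal of $U_2$, and put
\begin{align}
J_2=\min\big\{\lceil8(L+1)^{2K}J\pi(U_1)\rceil,\ 4|\cY|^{L_2}\big\}.
\end{align}
Identify the pairs $(z,j)$, $1\le j\le J_2$, with distinct elements $\zeta$ of the field $\mathbb F_{2^k}$. For a \emph{key} $\alpha=(\alpha_0,\alpha_1)\in\mathbb F_{2^k}^2$, read $\alpha_0+\alpha_1\zeta$ as an integer and reduce it modulo $|T(Q_2)|$. Let $g_2(\alpha,z,j)$ be the word of $T(Q_2)$ with that lexicographic rank.

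Let ${\rm Ext}$ be the extractor for sets of size $2^{4k}$ with error $1/4$, applied to indices $i$ written with $O(L)$ bits. It outputs a key, and it has $L^{O(1)}$ seeds $u$. The portion assigns to $z$ the concatenations
\begin{align}
\big(g_1(i),\ g_2({\rm Ext}(i,u),z,j)\big)\qquad\text{for all }i,u,j.
\end{align}
By Lemma \ref{LemCrude}, all portions together have width at most $J2^{\psi(L)}$.

\medskip
Now fix a request set with $S\ge1$. By the pigeonhole principle, there is a joint composition $U$ such that the set $Z$ of strings $z$ whose request contains $U$ satisfies
\begin{align}
|Z|J\pi(U)\ge(L+1)^{-K}. \label{pigeon}
\end{align}
Weights are at most 1, so $J\pi(U)\le1$. By (\ref{types}), $I(U)\ge\rho/3$.

For a uniform pair in $T(U)$, Hoeffding's inequality shows that both parts have mutual information at least $\rho/4$, except with probability $2^{-cL}$. Thus, for all but a fraction $2^{1-cL}$ of the words $x=(x_1,x_2)$ in $T(P')$, this holds for at least half of the $\pi(U)|T(U_Y)|$ words that have joint composition $U$ with $x$.

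Fix such an $x$. A given split $U=U_1+U_2$ accounts for at most $\pi(U_1)\pi(U_2)|T(U_Y)|$ of those words. Hence some split has source marginals equal to the compositions of $x_1$ and $x_2$, and satisfies
\begin{align}
I(U_1),\,I(U_2)\ge\rho/4,\qquad\pi(U_1)\pi(U_2)\ge\tfrac12(L+1)^{-K}\pi(U). \label{split}
\end{align}
By (\ref{const}), (\ref{pigeon}) and (\ref{split}), we have $J\pi(U_1)\ge L^{-O(1)}2^{\rho L_2/4-s}\ge1$. So this split has a portion in the table. We also have $|Z|J_2\pi(U_2)\ge4$. This follows from (\ref{pigeon}) and (\ref{split}) for the first choice of $J_2$, and from $\pi(U_2)\ge|\cY|^{-L_2}$ for the second.

Fix such a split and a word $x_2$ of the matching composition. Call a key \emph{useful} if some $g_2(\alpha,z,j)$ with $z\in Z$ has joint composition $U_2$ with $x_2$. For a uniform key, these $|Z|J_2$ events are pairwise independent, and each has probability at least $\pi(U_2)/2$. By Chebyshev's inequality, at least half of the keys are useful.

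Call an index $i$ \emph{bad} if no seed $u$ makes ${\rm Ext}(i,u)$ useful. There are fewer than $2^{4k}$ bad indices, since otherwise they would violate the extractor property. Given $x_2$, the word $x_1$ is uniform on its composition class. By (\ref{const}) and (\ref{split}), it has joint composition $U_1$ with $g_1(i)$ for some bad $i$ with probability at most $2^{4k}\pi(U_1)\le2^{-\rho L/8}$.

If this does not happen, Lemma \ref{LemCrude} supplies an index that is not bad. Then some word assigned to a string in $Z$ has joint composition $U$ with $x$. A union bound over the $L^{O(1)}$ splits shows that the unserved fraction is at most $2^{-cL}$.

\subsection{Proof of Theorem \ref{ThCover}}\label{PfCover}
If $M\ge|\cY|^n$, take all of $\cY^n$. This covers $T(P)$ whenever $\Lambda>0$, and encoding is done letter by letter.

Otherwise, add $M(n+1)^{-|\cY|-1}$ to every $m_Q$. This multiplies $M$ by at most $1+1/n$ and does not decrease $\Lambda$. Since (\ref{main}) decreases in $\Lambda$, we may work with the new profile, which satisfies the lower bound required in Lemma \ref{LemStem}. Put $L_0=\lfloor c_0\log\log n\rfloor$, with $c_0>0$ so small that the search in Lemma \ref{LemPoisson} takes time at most $n$ for $L=L_0$.

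\medskip\noindent{\bf [Codebook]}
The codebook is the concatenation of the following lists.
\begin{itemize}
\item[(a)] The stems for $\mathbf m$ and $L_0$, each followed by every word that the table of Lemma \ref{LemPoisson} assigns to its label.
\item[(b)] For all integers $L_0\le L\le n/2$ and $2\psi(L)\le i\le\rho n/3$, the stems for $2^{-i}\mathbf m$ and $L$, completed in the same way by the table of Lemma \ref{LemHit}.
\item[(c)] The list of Lemma \ref{LemCrude} for every $U$ of length $n$ with $M\pi(U)\ge2^{2\psi(n)}$.
\end{itemize}
These are polynomially many explicit lists. Their total size is at most
\begin{align}
M\Big(1+\frac1n+4\sum_{L\ge L_0}2^{-\psi(L)}+(n+1)^K2^{-\psi(n)}\Big)=M(1+o(\delta_n)),
\end{align}
which proves 1).

To prove 2), put $v=\log\Lambda$ and $v_0=\gamma L_0/(A+2)$. Note that $2^{A-2v_0}\le\delta_n$ for large $n$. There are three cases.

Suppose first that $v\le v_0$. If $v\ge-\gamma L_0$, Lemmas \ref{LemStem} and \ref{LemPoisson} show that (a) leaves uncovered a fraction at most
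\begin{align}
\E[e^{-S}]+2^{-4\gamma L_0}\le e^{-\Lambda}+\E[(\Lambda-S)^+]+2^{-4\gamma L_0}\le e^{-\Lambda}+2^{-\gamma L_0}.
\end{align}
If $v<-\gamma L_0$, the last expression is at least 1, so it is again a valid bound. In both cases $2^{-\gamma L_0}(1+\Lambda)^A\le2^{A-2v_0}\le\delta_n$.

Suppose next that $v_0<v<3\psi(n)$. Take $L=\lceil(A+2)v/\gamma\rceil$ and $i=\lfloor v\rfloor-1$. For large $n$ this pair occurs in (b), because $v=o(n)$ and $\psi(L)=o(v)$. The density of $2^{-i}\mathbf m$ lies in $[2,4)$, so Lemma \ref{LemStem} gives $\Prob[S<1]\le2^{-4\gamma L}$. By Lemma \ref{LemHit}, the uncovered fraction is at most
\begin{align}
2^{-\gamma L}\le\Lambda^{-A-2}\le\delta_n(1+\Lambda)^{-A}.
\end{align}

Finally, suppose that $v\ge3\psi(n)$. The density is the sum of $m_{U_Y}\pi(U)$ over the $U$ with $U_X=P$ and total distortion at most $nD$. One of them has $M\pi(U)\ge\Lambda(n+1)^{-K}\ge2^{2\psi(n)}$. Hence (c) covers all of $T(P)$.

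For 3), the encoder searches (c) by Lemma \ref{LemCrude}. It searches (a), and the lists in (b) with $L\le\log^2n$, by the Viterbi algorithm followed by a scan of the table. This takes time $2^{O(\sqrt n\log^3n)}$. The analysis changes only when the second case calls for $L>\log^2n$. We then use $L=\lfloor\log^2n\rfloor$ with the same $i$, and the failure fraction is at most $2^{-\gamma L}\le n^{-2}$.

\subsection{Proof of Theorem \ref{ThFixed}}\label{PfFixed}
Put $\Phi(\Lambda)=\min\{1,e^{-\Lambda}+\delta_n/(1+\Lambda)\}$. For each distribution $q$ on $\cY$ with denominator $n^2$, compute $\E[\Phi(Mq^n(B(X^n)))]$ to within $1/n$ by summing over joint compositions. Choose the $q$ with the least computed value, and let $\bar\epsilon(n,M)$ be that value plus $2/n$.

Let $\cC(n,M)$ be the codebook of Theorem \ref{ThCover} for $m_Q=Mq^n(T(Q))$. It is explicit. By that theorem with $A=1$, its encoder fails with probability at most $\bar\epsilon(n,M)$. We show that $\bar\epsilon(n,M)\le\epsilon$, and we may assume that $\eta\le1$.

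Put $p(x)=P_{Y^\star}^n(B(x))$ and $\Lambda=M_{\rm rc}(n,\epsilon)\,p(X^n)$. Then $\E[e^{-\Lambda}]\le\epsilon+1/M_{\rm rc}(n,\epsilon)$. Some candidate $q$ satisfies $q^n\ge(1-O(1/n))P_{Y^\star}^n$ pointwise. Hence
\begin{align}
\bar\epsilon(n,M)&\le\E[\Phi((1+\eta/2)\Lambda)]+O(1/n)\notag\\
&\le\epsilon-\E\big[e^{-\Lambda}(1-e^{-\eta\Lambda/2})\big]+\E\Big[\min\Big\{2\Lambda,\frac{\delta_n}{1+\Lambda}\Big\}\Big]+O(1/n). \label{gain}
\end{align}

Let $H_n$ be the Chernoff exponent of the ball:
\begin{align}
H_n=\sup_{\lambda\ge0}\Big\{-\sum_{i=1}^n\log\sum_yP_{Y^\star}(y)2^{\lambda(D-d(X_i,y))}\Big\}.
\end{align}
Outside an event of exponentially small probability,
\begin{align}
\log p(X^n)=-H_n-\tfrac12\log n+O(1). \label{ball}
\end{align}
The lower bound on $p$ is \cite[Lemma 3]{Tan}, which builds on \cite{YZ}. For the upper bound, tilt $P_{Y^\star}^n$ by the maximizing $\lambda$. For source types near $P_X$, the proof of that lemma shows that $\lambda$ is bounded away from zero and that the tilted total distortion has variance of order $n$. By the Berry--Esseen theorem, each unit interval has tilted probability $O(n^{-1/2})$. Summing over the intervals below $nD$, whose weights decrease geometrically, gives (\ref{ball}).

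Suppose that $V(D)>0$. By \cite[Lemma 5]{Tan}, the distribution function of $(H_n-nR(D))/\sqrt{nV(D)}$ is within $O(n^{-1/2})$ of the standard normal one. By (\ref{ball}) and Theorem \ref{ThTan}, $\log\Lambda$ falls in any unit interval with probability $O(n^{-1/2})$. It also falls in some fixed bounded interval with probability at least $n^{-1/2}$. So the first expectation in (\ref{gain}) is at least a positive constant times $n^{-1/2}$. The second is $O(n^{-1/2}\delta_n\log(1/\delta_n))=o(n^{-1/2})$.

Suppose that $V(D)=0$. Then \cite[Lemma 3]{Tan} gives $|H_n-nR(D)|=O(n\|\hat P-P_X\|^2)$ when the empirical distribution $\hat P$ is near $P_X$. Thus $\log\Lambda$ is bounded in probability. The first expectation in (\ref{gain}) is bounded away from zero, and the second is at most $\delta_n$.

In both cases $\bar\epsilon(n,M)\le\epsilon$ for large $n$, uniformly in $\epsilon\in E$.

\subsection{Proof of Theorem \ref{ThCampbell}}\label{PfCampbell}
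Put $k_0=\lceil\rho n\rceil$ and $k_1=\lceil n\log|\cY|\rceil$. In both cases we concatenate explicit codebooks, called \emph{batches}, indexed by $k_0\le k\le k_1$. Batch $k$ has $O(2^k)$ words. The decoder maps the $i$-th binary string, in order of length, to the $i$-th word. Thus the words of batch $k$ have descriptions of length at most $k+O(1)$.

\medskip\noindent{\it Case 1).}
Batch $k$ is $\cC(n,2^k)$. Let $k^*$ be the least $k$ with $\bar\epsilon(n,2^k)\le\epsilon$. The encoder runs the encoder of Theorem \ref{ThFixed} on batches $k_0,\dots,k^*$ in turn, and reports its first success. If there is none, it outputs the empty string. The excess distortion probability is at most $\epsilon$.

Put $\ell^*=\log M^*(n,\epsilon)$. Theorem \ref{ThTan} and Section \ref{PfFixed} give $k^*=\ell^*+O(1)$.

Suppose that $V(D)>0$. By Theorem \ref{ThTan}, the batches up to $k^*$ together cover probability at most $1-\epsilon+O(n^{-1/2})$. By Theorems \ref{ThTan} and \ref{ThFixed}, for $1\le j\le\sqrt n$, the encoder succeeds on batch $k^*-j$ with probability at least $1-\epsilon-O(j/\sqrt n)$. So the first success is in batch $k^*-j+1$ with probability $O(j/\sqrt n)$. This bound is trivial for $j>\sqrt n$. Summing over $j$ gives
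\begin{align}
\E[2^{t\ell(f(X^n))}]=O(n^{-1/2}2^{t\ell^*}).
\end{align}
Conversely, let $C$ be a large constant. By Theorem \ref{ThTan}, the strings shorter than $\ell^*-C$ in any code cover probability at most $1-\epsilon-n^{-1/2}$. Hence every admissible code has $\E[2^{t\ell}]\ge n^{-1/2}2^{t(\ell^*-C)}$.

If $V(D)=0$, our code has $\E[2^{t\ell}]=O(2^{t\ell^*})$. In any code, the strings shorter than $\ell^*-C$ cover probability at most $(1-\epsilon)/2$. Hence every admissible code has $\E[2^{t\ell}]\ge\frac{1-\epsilon}2\,2^{t(\ell^*-C)}$.

\medskip\noindent{\it Case 2).}
Consider the linear program whose variables are profiles $\mathbf m_k$ of size $2^k$ and numbers $z_{k,P}\ge0$, for $0\le k\le k_1$:
\begin{align}
\text{minimize }\sum_{k,P}P_X^n(T(P))\,2^{\lceil tk\rceil}z_{k,P}
\quad\text{subject to}\quad\sum_kz_{k,P}=1,\quad z_{k,P}\le\Lambda(\mathbf m_k,P).
\end{align}
It has polynomial size and rational coefficients, so it can be solved in polynomial time.

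Every code with $\epsilon=0$ gives a feasible point. Let $z_{k,P}$ be the conditional probability of length $k$ given $T(P)$. Let $\mathbf m_k$ count the compositions of the words with descriptions of length $k$. Lengths of $k_1$ or more are all counted as $k_1$, with $\mathbf m_{k_1}$ containing all of $\cY^n$. The constraints follow from the union bound. Hence the optimal value is at most $2^{1+tnR^*}$, where $R^*=R^*(n,D,0,t)$.

Take an optimal solution. Batch $k$ is the codebook of Theorem \ref{ThCover} for the profile $\sum_{j\le k}(3/2)^{k-j}\mathbf m_j$, whose size lies in $[2^k,2^{k+2}]$. Batch $k_1$ is then $\cY^n$. The encoder reports the first covering word, so it never fails.

Let $k_P$ be the least $k$ with $\sum_{j\le k}z_{j,P}\ge1/2$. Then $2^{tk_P}\le2\sum_k2^{tk}z_{k,P}$. For $k\ge\max\{k_P,k_0\}$, batch $k$ has density at least $\frac12(3/2)^{k-k_P}$ at $P$. By (\ref{main}) with $A=2t$, it misses a fraction $O((9/4)^{-t(k-k_P)})$ of $T(P)$. Since $9/4>2$,
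\begin{align}
\E[2^{t\ell(f(X^n))}\mid X^n\in T(P)]=O(2^{tk_P}+2^{tk_0}).
\end{align}
Averaging over $P$ gives $O(2^{tnR^*}+2^{t\rho n})$.

Finally, \cite[Lemma 2]{SM} bounds $nR^*$ below by the least R\'enyi entropy of order $1/(1+t)$ of an admissible reproduction, minus $O(\log n)$. That entropy is at least the Shannon entropy, which is at least $nR(D)$. Hence $\rho n\le nR^*$ for large $n$, and the proof is complete.

\section{Discussion}
\subsection{Complexity of the Encoder}
Only the decoder runs in polynomial time. We do not know whether (\ref{third}) can be attained with a polynomial-time encoder as well. The construction is asymptotic: $\delta_n$ tends to zero very slowly, and we make no claim about practical blocklengths.

\subsection{Covering Every Source Word}
The error term in (\ref{main}) decays faster than any fixed power of $\Lambda$ once $n$ is large. This is enough for every finite $t$, but it is weaker than the decay $e^{-\Lambda}$ of a random code. We guarantee a complete covering only when $\log\Lambda\ge3\psi(n)$. The case $\epsilon=0$, $t=\infty$ includes the problem of explicit covering codes of linear radius and polynomial density (see \cite{PZ}), and it is not settled here.

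\subsection{The Two Kinds of Distortion Balls}
The discussion in \cite{SM} asks how constructions based on balls around reproduction words relate to bounds based on balls around source words. Identity (\ref{mart}) gives one link. Once compositions are fixed, the two balls have the same relative volume, so every reproduction block preserves weight on average over the source. As a result, an extractor error of $\eta$ costs only a fraction $O(\eta)$ of the density, even though each ball is exponentially small.

\appendix[Proof of Lemma \ref{LemCrude}]
Cut the $N$ positions into $k=\lceil N/b\rceil$ blocks of length at most $b=\lceil\sqrt{\log N}\rceil$. For each joint composition $U'$ of length at most $b$, choose words of $T(U'_Y)$ greedily until every word of $T(U'_X)$ has joint composition $U'$ with one of them. By averaging, each choice takes care of at least a fraction $\pi(U')$ of the remaining words. So this short list has at most $C_b/\pi(U')$ words, where $C_b=1+b\ln|\cX|$. It is found in time $2^{O(b)}$.

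A \emph{pattern} assigns a joint composition $U^{(i)}$ to each block $i$. Index the patterns by $\Pi=(b+1)^{Kk}$ integers. For each pattern with $\sum_iU^{(i)}=U$, list the first $\lceil\Pi C_b^k/\pi(U)\rceil$ words in the product of its short lists. Fill all unused indices with a fixed word. The resulting list is explicit and has the stated size.

Fix $x\in T(U_X)$. There are $\pi(U)|T(U_Y)|$ words that have joint composition $U$ with $x$. A pattern accounts for at most
\begin{align}
\prod_i\pi(U^{(i)})\,|T(U^{(i)}_Y)|\le|T(U_Y)|\prod_i\pi(U^{(i)})
\end{align}
of them. Hence some pattern matches the block compositions of $x$, sums to $U$, and has $\prod_i\pi(U^{(i)})\ge\pi(U)/\Pi$. The whole product of its short lists is listed, and that product contains a word that has joint composition $U$ with $x$.

To find such a word, use dynamic programming over the partial sums of the $U^{(i)}$ to choose a matching pattern with the smallest product. Then search each short list.

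\begin{thebibliography}{99}
\bibitem{IK} A. Ingber and Y. Kochman, ``The dispersion of lossy source coding,'' in \emph{Proc. Data Compression Conf.}, 2011.
\bibitem{KV} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, 2012.
\bibitem{Tan} V. Y. F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.
\bibitem{SM} S. Saito and T. Matsushima, ``Cumulant generating function of codeword lengths in variable-length lossy compression allowing positive excess distortion probability,'' arXiv:1801.02496, 2018.
\bibitem{Campbell} L. L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Inf. Control}, vol. 8, no. 4, 1965.
\bibitem{CV} T. A. Courtade and S. Verd\'u, ``Variable-length lossy compression and channel coding: Non-asymptotic converses via cumulant generating functions,'' in \emph{Proc. IEEE ISIT}, 2014.
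\bibitem{SYM} S. Saito, H. Yagi, and T. Matsushima, ``Variable-length lossy compression allowing positive overflow and excess distortion probabilities,'' arXiv:1701.01800, 2017.
\bibitem{VO} A. J. Viterbi and J. K. Omura, ``Trellis encoding of memoryless discrete-time sources with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 3, 1974.
\bibitem{KU} S. B. Korada and R. L. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 4, 2010.
\bibitem{Dantsin} E. Dantsin \emph{et al.}, ``A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search,'' \emph{Theoret. Comput. Sci.}, vol. 289, no. 1, 2002.
\bibitem{PZ} A. Potukuchi and Y. Zhang, ``Improved efficiency for covering codes matching the sphere-covering bound,'' arXiv:1902.07408, 2019.
\bibitem{NZ} N. Nisan and D. Zuckerman, ``Randomness is linear in space,'' \emph{J. Comput. Syst. Sci.}, vol. 52, no. 1, 1996.
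\bibitem{RR} R. Raz and O. Reingold, ``On recycling the randomness of states in space bounded computation,'' in \emph{Proc. ACM STOC}, 1999.
\bibitem{Cheraghchi} M. Cheraghchi, ``Capacity achieving codes from randomness condensers,'' arXiv:0901.1866, 2009.
\bibitem{BZ} B. Bauwens and M. Zimand, ``Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time,'' arXiv:1911.04268, 2019.
\bibitem{VKB} B. N. Vellambi, J. Kliewer, and M. Bloch, ``Lossy compression with near-uniform encoder outputs,'' arXiv:1602.06902, 2016.
\bibitem{CG} B. Chor and O. Goldreich, ``On the power of two-point based sampling,'' \emph{J. Complexity}, vol. 5, no. 1, 1989.
\bibitem{Zuckerman} D. Zuckerman, ``Randomness-optimal oblivious sampling,'' \emph{Random Struct. Algorithms}, vol. 11, no. 4, 1997.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
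\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol. 56, no. 4, 2009.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{YZ} E.-H. Yang and Z. Zhang, ``On the redundancy of lossy source coding with abstract alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 4, 1999.
\end{thebibliography}
\end{document}
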